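# Continuous-Time Equilibrium with No-Shorting Constraints for Exponential and Time-Consistent Mean-Variance Investors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equilibrium in a Brownian market where no investor may sell short. Dividends are paid at the horizon. Dividends, endowments and belief drifts are bounded, but may be of any size. The investors either all have exponential utility, with heterogeneous beliefs, or all use the time-consistent mean-variance criterion, with a common belief. For Markovian Borel data we prove that an equilibrium exists for any numbers of investors, stocks and Brownian motions, with no condition on the rank of the endogenous volatility matrix. For data that depend uniformly continuously on the whole path, we prove existence and uniqueness in two cases: one stock with exponential investors, and one Brownian motion with either type of investor. Uniqueness holds among bounded Itô prices whose total drift is square integrable. The path-dependent result rests on a new global solvability theorem for non-Markovian quadratic backward systems with Bensoussan–Frehse growth, an a priori bound, a locally Lipschitz generator and uniformly continuous data. We also derive a resale formula for prices and show that, with mean-variance investors, no stock trades below its unconstrained price.

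**Keywords:** continuous time, short-selling prohibition, Radner equilibrium, mean-variance, heterogeneous beliefs, quadratic BSDE system

**AMS subject classifications.** 91B50, 91G10, 60H10, 93E20

## 1 Introduction

Markowitz's theory [21] describes how an investor responds to given prices. Li, Zhou and Lim [20] solved its continuous-time version under a short-selling prohibition, and Hu and Zhou [15] extended the solution to random coefficients. In both papers the constraint enters through a quadratic program solved at each instant. Both also take prices as given. Yet a prohibition that applies to everyone changes prices. It is therefore natural to ask whether such a market can clear, and at what prices.

In a single period, Miller [22] argued that the prohibition raises prices, and Jarrow [17] examined this claim for mean-variance investors. Harrison and Kreps [11] showed that repeated trading adds a resale premium. Continuous-time theories of that premium mostly use risk-neutral investors [26, 23] or holding costs in place of risk aversion [24]. Logarithmic investors are treated in [7], and economies with two power-utility investors are computed in [4]. We know of no general existence theorem under the prohibition for investors who hedge.

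Two difficulties stand in the way, and both are present even without constraints. The first is that the volatility matrix is endogenous, so demand can jump where its rank drops. This is the mechanism of Hart's nonexistence example [12]. Anderson and Raimondo [1] avoid it through conditions that make the market complete. Escauriaza, Schwarz and Xing [8] overcome it by unique continuation, for one stock and Markovian data. In discrete time, Radner [25] obtained existence by bounding short sales; see [5] for translation-invariant preferences.

The second difficulty is that equilibrium leads to a system of backward stochastic differential equations (BSDEs) with quadratic growth. Such a system need not have a solution [10]. Xing and Žitković [29] proved global solvability for *Markovian* systems under an a priori bound and the growth condition of Bensoussan and Frehse [3]. The non-Markovian results known to us need smallness or weak interaction [28, 9, 18, 13], or stronger diagonal or triangular structure [14, 16].

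The aim of this paper is to prove existence under the prohibition without any smallness or rank assumption. We work with bounded data. The investors have exponential utility and heterogeneous beliefs, or they are time-consistent mean-variance investors [2, 6] with a common belief. The precommitted investors of [20] are not covered. There are two main results.

* For Markovian data, an equilibrium exists for any numbers of investors, stocks and Brownian motions (Theorem 4.1). This is a continuous-time counterpart of Radner's theorem for these preferences.
* For uniformly continuous path-dependent data, an equilibrium exists and its price is unique in the class of Definition 2.1, provided that there is one stock and the investors are exponential, or that there is one Brownian motion (Theorem 4.2).

The prohibition itself removes the first difficulty. Market-clearing holdings lie in a compact set, so the instantaneous programs combine into one program whose risk allocation is continuous across changes of rank.

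For the second difficulty we prove a path-dependent counterpart of the Xing–Žitković theorem (Theorem 3.1). The Markovian theory relies on heat-kernel smoothing, which says nothing about dependence on the past. We show instead that uniform continuity in the path cannot be lost at a first time. The search for a time scale of small energy is borrowed from parabolic regularity theory [27, 3, 29]. The new step is to choose each scale from the modulus of continuity at the preceding one.

Section 2 sets up the market. Section 3 treats a general class of backward systems. Section 4 derives the equilibria and their pricing formulas. Section 5 gives an example, and Section 6 lists what remains open.

## 2 Problem Formulation and Preliminaries

### 2.1 Notation

Let $\Omega$ be the space of continuous paths $[0,T]\to\mathbb R^d$ starting at zero, with the supremum norm. Let $P$ be Wiener measure, $W$ the coordinate process and $\{\mathcal F_t\}$ its augmented filtration. All processes are progressively measurable. We write:

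* $A'$ for a transpose, $x\cdot y$ for an inner product, and $|\cdot|$ for the Euclidean norm;
* $E_t$ for conditional expectation given $\mathcal F_t$;
* $\mathcal E$ for the stochastic exponential;
* $\mathbf 1$ for a vector of ones, with vector inequalities read componentwise.

For processes on an interval $[t,t']$, put

$$[f]=\sup_{t\le s\le t'}\Big\|E_s\int_s^{t'}|f|\,du\Big\|_\infty,\qquad \|Z\|_*=\big[\,|Z|^2\big]^{1/2}.$$

Thus $\|\cdot\|_*$ is the BMO norm. The facts we use about it are in the Appendix.

Let $\mathcal U$ be the class of random vectors that agree almost surely with a bounded, uniformly continuous function on $\Omega$. Since $P$ has full support, $\mathcal U$ is closed in $L^\infty$. If $\xi\in\mathcal U$, then $E_t\xi\in\mathcal U$. Moreover,

$$E_s|E_{s'}\xi-E_s\xi|^2\le \nu_\xi(s'-s)^2\quad (s\le s'),\qquad \lim_{h\downarrow0}\nu_\xi(h)=0. \tag{1}$$

To see this, resample the increments of $W$ on $[s,s']$. If $\varpi$ is a bounded nondecreasing modulus of continuity of $\xi$ and $\widetilde W$ is an independent copy of $W$, one can take $\nu_\xi(h)^2=E\,\varpi(\sup_{u\le h}|W_u-\widetilde W_u|)^2$.

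### 2.2 Problem Formulation

There is a bond, which is the numéraire, and there are $m$ stocks, each in unit supply. The stocks pay a dividend vector $D\in L^\infty$ at time $T$.

There are $N$ investors. Investor $i$ has risk aversion $\gamma_i>0$ and a terminal endowment $e_i\in L^\infty$, which need not be hedgeable. Her belief is $dP_i/dP=\mathcal E(\int b_i\cdot dW)_T$, where $b_i$ is a bounded $\mathbb R^d$-valued process. Expectation under $P_i$ is written $E^i$.

**Definition 2.1** A *price system* is a bounded $\mathbb R^m$-valued Itô process

$$dS=\mu\,dt+\sigma\,dW,\qquad S_T=D,\qquad E\Big(\int_0^T|\mu|\,dt\Big)^2<\infty .$$

A *portfolio* is a bounded process $\pi$ with values in $\mathbb R^m_+$, giving the numbers of shares held.

Note that $E\int_0^T|\sigma|^2dt<\infty$ for a price system. We denote the rows of $\sigma$ by $\sigma_k\in\mathbb R^d$ and set

$$G_i(\pi)=e_i+\int_0^T\pi\cdot dS.$$

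Initial wealth affects neither of the criteria below and is omitted. We consider two kinds of economy.

**(E) Exponential investors.** A portfolio is optimal for investor $i$ if it minimizes $E^i\exp(-\gamma_iG_i(\pi))$.

**(MV) Time-consistent mean-variance investors.** Here $b_i=0$ for all $i$. At time $t$, investor $i$ evaluates

$$J_{i,t}(\pi)=E_tG_i(\pi)-\tfrac{\gamma_i}{2}\operatorname{Var}_tG_i(\pi).$$

Given another portfolio $\tilde\pi$ and a partition $(t_j)$ of $[0,T]$, let $\pi^{(j)}$ equal $\tilde\pi$ on $(t_j,t_{j+1}]$ and $\pi$ elsewhere. We call $\pi$ optimal if, for every $\tilde\pi$,

$$\sum_jE\big(J_{i,t_j}(\pi^{(j)})-J_{i,t_j}(\pi)\big)^+\longrightarrow0\quad\text{as the mesh tends to }0. \tag{2}$$

This is a version of the local mean-variance efficiency of [6]. It says that the total benefit from short deviations vanishes.

**Definition 2.2** An *equilibrium* is a price system together with optimal portfolios $\pi_1,\dots,\pi_N$ such that $\sum_i\pi_i=\mathbf 1$.

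Put $\xi=(D,e_1,\dots,e_N)$ and $b=(b_1,\dots,b_N)$. We shall impose one or the other of the following assumptions.

**Assumption 2.1 (Markovian data)** $\xi=g(W_T)$ and $b_t=\beta(t,W_t)$ for bounded Borel functions $g$ and $\beta$.

**Assumption 2.2 (path-dependent data)** $\xi\in\mathcal U$, and $b_t(\omega)$ is bounded and uniformly continuous in $\omega$, uniformly in $t$.

**Remark 2.1** Finite limits on short sales are included. Suppose the supply is $s\in\mathbb R^m$ and the constraints are $\pi_i\ge-\ell_i$, with constant $\ell_i$ and $s+\sum_i\ell_i>0$. Replace $\pi_i$ by $\pi_i+\ell_i$ and $e_i$ by $e_i-\ell_i\cdot D$, and then rescale the shares. This covers derivatives in zero net supply.

## 3 A General Quadratic Backward System

### 3.1 The System and Its Solvability

Consider the $\mathbb R^n$-valued equation

$$Y_s=\xi+\int_s^TF(b_u,Z_u)\,du-\int_s^TZ_u\,dW_u. \tag{3}$$

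Here $|\xi|\le L$, $|b|\le L$, and $F$ is continuous on $\{|b|\le L\}\times\mathbb R^{n\times d}$. By a *solution* on an interval we always mean one with $Y$ bounded and continuous and $\|Z\|_*<\infty$. Write $z^k$ for the rows of a matrix $z$. The hypotheses are as follows.

**(H1)** For $k=1,\dots,n$,
$$|F^k(b,z)|\le K\Big(1+|z^k||z|+\sum_{j<k}|z^j|^2\Big).$$

**(H2)** There is a constant $M$ with the following property. For any data bounded by $L$, any $[0,1]$-valued process $\chi$ and any $t$, every solution on $[t,T]$ of (3) with generator $\chi F$ satisfies $\|Y\|_\infty\le M$ and $\|Z\|_*\le M$.

**(H3)** $|F(b,z)-F(\tilde b,\tilde z)|\le K(1+|z|+|\tilde z|)(|z-\tilde z|+|b-\tilde b|)$.

Hypothesis (H1) is the Bensoussan–Frehse growth condition. The term $|z^k||z|$ allows every component to interact with every other at quadratic order.

**Theorem 3.1** *Under (H1)–(H3) and Assumption 2.2, equation (3) has exactly one solution on $[0,T]$. Moreover, $Y_t\in\mathcal U$ for every $t$.*

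**Theorem 3.2** *Under (H1), (H2) and Assumption 2.1, equation (3) has a solution of the form $Y_t=v(t,W_t)$, with $v$ continuous on $[0,T)\times\mathbb R^d$.*

Theorem 3.1 uses (H2) only for the given data and $\chi=1$. Theorem 3.2 is a variant of the existence theorem in [29], with measurable terminal data. We include its proof because it follows from the same two estimates.

### 3.2 Two Estimates

In this subsection $(Y,Z)$ satisfies $dY=-\chi F(b,Z)\,ds+Z\,dW$, where $0\le\chi\le1$ and (H1) holds. We assume $\|Y\|_\infty\le M$ and $\|Z\|_*\le M$. Constants $C$ and exponents $\alpha\in(0,1]$ depend only on $K,M,T$ and the dimensions.

The first estimate says that if a value in the near future is close to $c$ in conditional mean, then the present value is close to $c$.

**Lemma 3.1** *Let $t\le t'$, and let $c$ be $\mathcal F_t$-measurable with $|c|\le M$. Then*

$$|Y_t-c|+E_t\int_t^{t'}|Z|^2ds\le C\delta^\alpha,\qquad \delta:=t'-t+E_t|Y_{t'}-c|.$$

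*Proof.* Note that $\delta\le T+2M$. Put $\Delta_k=\sup_{t\le s\le t'}|Y^k_s-c^k|$. We prove by induction on $k$, decreasing $\alpha$ at each step, that

$$E_t\Big(\Delta_k+\int_t^{t'}|Z^k|^2ds\Big)\le C\delta^\alpha. \tag{4}$$

By (H1) we can write $\chi F^k=Z^k\cdot\ell+r$, with $|\ell|\le K|Z|$ and $|r|\le K(1+\sum_{j<k}|Z^j|^2)$. Set

$$A=|Y^k_{t'}-c^k|+\int_t^{t'}|r|\,ds.$$

The induction hypothesis, which is empty for $k=1$, gives $E_tA\le C\delta^\alpha$. The energy inequality bounds $E_tA^p$ for every $p$.

Let $Q$ have density $\mathcal E(\int_t\ell\cdot dW)_{t'}$. Then $Y^k+\int r\,ds$ is a $Q$-martingale. By Lemma A.1 there is $q\ge1$, depending only on $KM$, such that

$$|Y^k_s-c^k|\le E^Q_sA\le C(E_sA^q)^{1/q},\qquad t\le s\le t'.$$

The inequalities of Doob and Cauchy–Schwarz now give

$$E_t\Delta_k^{2q}\le CE_tA^{2q}\le C(E_tA)^{1/2}(E_tA^{4q-1})^{1/2}\le C\delta^{\alpha/2}.$$

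Finally, Itô's formula for $(Y^k-c^k)^2$ and the energy inequality yield

$$E_t\int_t^{t'}|Z^k|^2ds\le E_t\Delta_k^2+2E_t\Big(\Delta_k\int_t^{t'}|F^k|\,ds\Big)\le C(E_t\Delta_k^2)^{1/2}\le C\delta^{\alpha/(4q)}.$$

This proves (4) for $k$. ∎

The second estimate finds a quiet interval among many disjoint ones.

**Lemma 3.2** *If $t\le t_{J+1}<t_J<\dots<t_1$, then almost surely*

$$\min_{1\le j\le J}E_t\big|Y_{t_j}-E_{t_{j+1}}Y_{t_j}\big|\le C\big(t_1-t+J^{-1/2}\big).$$

*Proof.* Let $\varepsilon_j=E_t\int_{t_{j+1}}^{t_j}|Z|^2ds$. The $j$th term is at most

$$2E_t|Y_{t_j}-Y_{t_{j+1}}|\le C\big(t_1-t+\varepsilon_j+\sqrt{\varepsilon_j}\big).$$

Since $\sum_j\varepsilon_j\le M^2$, we have $\min_j\varepsilon_j\le M^2/J$. ∎

### 3.3 Path-Dependent Data

We prove Theorem 3.1. Call a solution *regular* if $Y_s\in\mathcal U$ for every $s$ in its interval.

**Step 1: local solutions.** We claim that if $t_1>0$ and $\zeta\in\mathcal U$ is $\mathcal F_{t_1}$-measurable, then there is a regular solution on some interval $[t_1-h,t_1]$ with terminal value $\zeta$. The contraction argument is that of [28, 9].

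By (H1), $|F|\le K_1(1+|z|^2)$ for some $K_1\ge\max(K,1)$. Fix $r=1/(10K_1)$. On an interval of length $h\le r^2$, and for $\|Z\|_*,\|\tilde Z\|_*\le r$, we have

$$[F(b,Z)]\le2K_1r^2,\qquad [F(b,Z)-F(\tilde b,\tilde Z)]\le3Kr\big(\|Z-\tilde Z\|_*+\|b-\tilde b\|_\infty\big). \tag{5}$$

Let $\Gamma Z$ be the integrand in the martingale representation of $\zeta+\int_{t_1-h}^{t_1} F(b,Z)\,ds$ on this interval. Choose $h\le\min(r^2,t_1)$ with $\nu_\zeta(h)\le r/2$. By (1), (5) and Lemma A.2, $\Gamma$ maps the ball $\{\|Z\|_*\le r\}$ into itself with Lipschitz constant at most $1/2$. Its fixed point gives a solution.

The same estimates show that any two solutions in this ball, with data $(\zeta,b)$ and $(\tilde\zeta,\tilde b)$, satisfy

$$\|Y-\tilde Y\|_\infty\le2\|\zeta-\tilde\zeta\|_\infty+\|b-\tilde b\|_\infty. \tag{6}$$

To prove regularity, fix $s$ in the interval. Regard $\Omega$ as the product of the past on $[0,s]$ and the later increments, and write $\omega\otimes\omega^+$ for concatenation. By Fubini's theorem, for almost every past $\omega$ the section $(Y,Z)(\omega\otimes\cdot)$ is a solution on $[s,t_1]$ that lies in the ball of radius $r$. Its data are $(\zeta,b)(\omega\otimes\cdot)$ and its initial value is $Y_s(\omega)$.

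Two such sections live on the same Wiener space, and $\|\omega\otimes\omega^+-\tilde\omega\otimes\omega^+\|=\|\omega-\tilde\omega\|$. Hence (6) shows that $Y_s$ is uniformly continuous on a set of pasts of full measure. That set is dense, so $Y_s\in\mathcal U$.

**Step 2: a regular solution on $[t,T]$ is the only solution there.** Let $(Y,Z)$ be regular and let $(\tilde Y,\tilde Z)$ be any solution. Let $t_1\ge t$ be the smallest time such that they agree on $[t_1,T]$, and suppose that $t_1>t$. Put $\zeta=Y_{t_1}\in\mathcal U$.

Apply Lemma 3.1 to each solution on $[s,t_1]$, with $c=E_s\zeta$. By (1), the norms over $[t_1-h,t_1]$ satisfy

$$\|Z\|_*^2+\|\tilde Z\|_*^2\le C\big(h+\nu_\zeta(h)\big)^\alpha .$$

For small $h$ both solutions therefore lie in the ball of Step 1. By (6) they agree on $[t_1-h,t_1]$, which is a contradiction.

**Step 3: regularity is not lost at a first time.** Let $(Y,Z)$ be a solution on $[t_0,T]$, with $t_0<T$ and $Y_s\in\mathcal U$ for every $s>t_0$. We show that $Y_{t_0}\in\mathcal U$. No uniformity of the moduli of the $Y_s$ is assumed.

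Fix $\eta\in(0,1)$ and an integer $J\ge\eta^{-2}$. Choose $t_1\in(t_0,T]$ with $t_1-t_0\le\eta$. Given $t_j$, use $Y_{t_j}\in\mathcal U$ to choose $t_{j+1}\in(t_0,t_j)$ such that

$$\nu_{Y_{t_j}}(t_{j+1}-t_0)\le\eta. \tag{7}$$

For $j\le J$ define

$$c_j=E_{t_0}Y_{t_j},\qquad d_j=E_{t_0}|Y_{t_j}-c_j|.$$

These finitely many variables belong to $\mathcal U$. By (1) and (7),

$$d_j\le E_{t_0}\big|Y_{t_j}-E_{t_{j+1}}Y_{t_j}\big|+\eta.$$

Lemma 3.2 thus gives $\min_jd_j\le C_0\eta$, with $C_0$ independent of $\eta$. Put

$$\lambda_j=(2C_0\eta-d_j)^+,\qquad c=\frac{\sum_j\lambda_jc_j}{\sum_j\lambda_j}.$$

The denominator is at least $C_0\eta$, so $c\in\mathcal U$. For each $j$, Lemma 3.1 gives

$$|Y_{t_0}-c_j|\le C(\eta+d_j)^\alpha.$$

Also $d_j\le2C_0\eta$ wherever $\lambda_j>0$. Hence $\|Y_{t_0}-c\|_\infty\le C\eta^\alpha$. Since $\eta$ is arbitrary and $\mathcal U$ is closed, $Y_{t_0}\in\mathcal U$.

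**Step 4: continuation.** Let $t_0$ be the infimum of the times $t$ for which a regular solution exists on $[t,T]$. Step 1 gives $t_0<T$. By Step 2 these solutions are consistent, and by (H2) they share the bound $M$.

In particular, $E\int_{t_0}^T|Z|^2ds\le M^2$. Both integrals in (3) therefore converge as $s\downarrow t_0$. Since the filtration is right-continuous, we obtain a solution on $[t_0,T]$. It is regular by Step 3. If $t_0>0$, Step 1 extends it to an earlier time, which is impossible. Thus $t_0=0$, and Step 2 gives uniqueness. ∎

### 3.4 Markovian Data

We prove Theorem 3.2. Let $H_s$ denote the heat semigroup of $W$.

**Step 1: truncation.** Put $F_l(b,z)=\min\{1,l/(1+|z|^2)\}F(b,z)$. This function is bounded and continuous. For $f\in L^\infty([0,T]\times\mathbb R^d;\mathbb R^n)$ let

$$v^f(t,\cdot)=H_{T-t}g+\int_t^TH_{s-t}f(s,\cdot)\,ds.$$

The gradient of the heat kernel is integrable on $(0,T)\times\mathbb R^d$. So weak-* convergence of a sequence $f_j$ implies pointwise convergence of $\nabla v^{f_j}$. The map $f\mapsto F_l(\beta,\nabla v^f)$ is therefore a weak-* continuous self-map of a sufficiently large ball of $L^\infty$. It has a fixed point by the Schauder–Tychonoff theorem.

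Let $v_l$ be the corresponding function. For a Brownian motion $B$ started at any $(t,x)$, the pair $(v_l,\nabla v_l)(s,B_s)$ solves the equation with generator $F_l$ and data $g(B_T)$, $\beta(s,B_s)$. By (H2), Lemmas 3.1 and 3.2 apply to it with constants independent of $l,t,x$.

**Step 2: equicontinuity.** Fix $(t,x)$ with $t<T$, a number $\eta\in(0,1/2)$ and an integer $J\ge\eta^{-2}$. Set $t_j=t+\eta^j(T-t)$. For each $l$, Lemma 3.2 supplies $j\le J$ such that

$$E\big|v_l(t_j,B_{t_j})-\varphi(B_{t_{j+1}})\big|\le C\eta,\qquad \varphi=H_{t_j-t_{j+1}}v_l(t_j,\cdot).$$

The Lipschitz constant of $\varphi$ is at most $C(t_j-t)^{-1/2}$. With $c=\varphi(x)$, it follows that

$$E|v_l(t_j,B_{t_j})-c|\le C\sqrt\eta. \tag{8}$$

Now move the starting point to $(\tilde t,\tilde x)$. In a neighbourhood of $(t,x)$ that does not depend on $l$, the laws of $B_{t_1},\dots,B_{t_J}$ each change by at most $\eta$ in total variation. So (8) persists with the same $c$ and a larger $C$. Lemma 3.1 then gives $|v_l(\tilde t,\tilde x)-c|\le C\eta^{\alpha/2}$ in such a neighbourhood.

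Thus $(v_l)$ is equicontinuous. A subsequence converges locally uniformly on $[0,T)\times\mathbb R^d$ to a function $v$.

**Step 3: passage to the limit.** Put $(Y^l,Z^l)=(v_l,\nabla v_l)(s,W_s)$ along this subsequence. For $t<T$, Itô's formula and the energy inequality give

$$E\int_0^t|Z^l-Z^{l'}|^2ds\le C\Big(E\sup_{s\le t}|Y_s^l-Y_s^{l'}|^2\Big)^{1/2}\longrightarrow0.$$

So $Z^l\to Z$ in $L^2([0,t]\times\Omega)$. By continuity and quadratic growth, $F_l(b,Z^l)\to F(b,Z)$ in $L^1$. Hence $Y_s=v(s,W_s)$ has the dynamics (3) on $[0,T)$, and $\|Z\|_*\le M$. In particular, $Y$ has a limit at $T$.

Lemma 3.1 on $[s,T]$, followed by $l\to\infty$, gives

$$|Y_s-E_s\xi|\le C\big(T-s+E_s|\xi-E_s\xi|\big)^\alpha.$$

The right side tends to zero in probability as $s\uparrow T$. So the limit of $Y$ is $\xi$. ∎

## 4 Equilibrium Portfolios and Prices

### 4.1 Reduction to the Backward System

We first clear the market at a single instant. Given $\sigma\in\mathbb R^{m\times d}$ and $z_i,b_i\in\mathbb R^d$, consider

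$$\min\ \sum_i\Big(\frac{\gamma_i}{2}|\sigma'\pi_i+z_i|^2-b_i\cdot(\sigma'\pi_i+z_i)\Big)\quad\text{subject to }\ \pi_i\ge0,\ \ \sum_i\pi_i=\mathbf 1. \tag{9}$$

For a minimizer, put

$$a_i=\sigma'\pi_i,\qquad w_i=a_i+z_i,\qquad \theta_i=\gamma_iw_i-b_i,\qquad \mu_k=\min_i\,\sigma_k\cdot\theta_i. \tag{10}$$

By Lemma A.3 these are continuous functions of $(\sigma,z,b)$, *whatever the rank of $\sigma$*. They are characterized by feasibility of $\pi$ together with

$$\mu\le\sigma\theta_i,\qquad \pi_i\cdot(\sigma\theta_i-\mu)=0,\qquad i=1,\dots,N. \tag{11}$$

The vector $\theta_i$ is investor $i$'s own price of risk. It plays the role of $\bar\theta$ in [20], and $\sigma\theta_i-\mu$ plays the role of the multiplier $\bar\pi$.

Let $\kappa=1$ in case (E). In case (MV), let $\kappa=0$ and set $b=0$ in all formulas. The equilibrium system is

$$\begin{aligned} dS&=\mu\,dt+\sigma\,dW, & S_T&=D,\\ dV_i&=-f_i\,dt+z_i\cdot dW, & V_{i,T}&=e_i,\end{aligned} \tag{12}$$

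where $\mu$ is given by (10) and

$$f_i=\pi_i\cdot\mu+b_i\cdot w_i-\frac{\kappa\gamma_i}{2}|w_i|^2=\begin{cases}b_i\cdot z_i+\frac{\gamma_i}{2}\big(|a_i|^2-|z_i|^2\big)&\text{in case (E)},\\[2pt] \gamma_i\,a_i\cdot(a_i+z_i)&\text{in case (MV)}.\end{cases} \tag{13}$$

The second equality uses $\pi_i\cdot\mu=a_i\cdot\theta_i$. This is equation (3) with $Y=(S,V)$, $Z=(\sigma,z)$ and $F=(-\mu,f)$, the stocks being listed first.

**Lemma 4.1** *System (12) satisfies (H1) and (H2). It satisfies (H3) in case (E) when $m=1$, and in both cases when $d=1$.*

*Proof.* Holdings lie in $[0,1]$, so $|a_i|\le C|\sigma|$. Therefore

$$|\mu_k|\le C|\sigma_k|(1+|Z|),\qquad |f_i|\le C(1+|z_i|^2+|\sigma|^2).$$

This gives (H1). The assertion about (H3) is Lemma A.4.

For (H2), take a solution with generator $\chi F$. By Lemma A.2 it suffices to bound $[\chi F]$. We have $\mu_k=\sigma_k\cdot\theta_\iota$ for an index process $\iota$. Girsanov's theorem makes $S_k$ a martingale, so $|S_k|\le L$.

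Put $R=\sum_kS_k+\sum_iV_i$ and $\rho=\sum_iw_i$. Market clearing and (13) give

$$dR=\chi\sum_i\Big(\frac{\kappa\gamma_i}{2}|w_i|^2-b_i\cdot w_i\Big)dt+\rho\cdot dW. \tag{14}$$

*Case (E).* Since $f_i\ge z_i\cdot(b_i-\gamma_iz_i/2)$, the process $V_i$ is a supermartingale under an equivalent measure. Hence $V_i\ge-L$, and $R$ is bounded below.

The drift in (14) is at least $\chi\sum_i\gamma_i|w_i|^2/4-C$, and $R_T$ is bounded. Taking conditional expectations gives $[\chi|w_i|^2]\le C$. Itô's formula for $S_k^2$ gives

$$E_s\int_s^T|\sigma_k|^2du\le L^2+2L\,E_s\int_s^T\chi|\sigma_k||\theta_\iota|\,du.$$

Young's inequality now yields $\|\sigma\|_*\le C$. Since $z_i=w_i-a_i$, we obtain $[\chi|Z|^2]\le C$, and hence $[\chi F]\le C$.

*Case (MV).* Here $R$ is a martingale with bounded terminal value, so $\|\rho\|_*\le C$. Define $\bar\gamma$ by $1/\bar\gamma=\sum_i1/\gamma_i$. Averaging the inequalities in (11) with weights $\bar\gamma/\gamma_i$ gives

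$$\mu_k\le\bar\gamma\,\sigma_k\cdot\rho. \tag{15}$$

Itô's formula for $(L-S_k)^2$ yields

$$E_s\int_s^T|\sigma_k|^2du\le4L^2+4L\bar\gamma\,E_s\int_s^T|\sigma_k||\rho|\,du.$$

So $\|\sigma\|_*\le C$, and then $[\mu_k^+]\le C$ by (15). Since $|E_s\int_s^T\chi\mu_k\,du|\le2L$, also $[\chi\mu_k]\le C$. Finally, $|f_i|=|\pi_i\cdot\mu|\le\sum_k|\mu_k|$. ∎

**Proposition 4.1** *In both cases, every solution of (12), together with a measurable choice of minimizers in (9), is an equilibrium. Every equilibrium arises in this way.*

*Proof.* Write $X_i=\int_0^\cdot\pi_i\cdot dS$, $G_i=G_i(\pi_i)$ and $W^i=W-\int b_i\,dt$. For a solution of (12),

$$d(X_i+V_i)=w_i\cdot dW^i+\frac{\kappa\gamma_i}{2}|w_i|^2dt. \tag{16}$$

For another portfolio $\tilde\pi$, put $u=\tilde\pi-\pi_i$. Conditions (11) imply

$$u\cdot(\mu-\sigma\theta_i)\le0. \tag{17}$$

*Case (E), sufficiency.* Let $dQ_i/dP=\mathcal E(-\int\theta_i\cdot dW)_T$. By (16),

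$$dQ_i/dP_i=\exp\big(-\gamma_i(G_i-V_{i,0})\big).$$

Under $Q_i$ the drift of $S$ is $\mu-\sigma\theta_i$. Lemma A.1 supplies the integrability required in Definition 2.1. Together with (17), it also gives $E^{Q_i}\int_0^Tu\cdot dS\le0$. By Jensen's inequality,

$$E^ie^{-\gamma_iG_i(\tilde\pi)}=e^{-\gamma_iV_{i,0}}\,E^{Q_i}e^{-\gamma_i\int_0^T u\cdot dS}\ge e^{-\gamma_iV_{i,0}}=E^ie^{-\gamma_iG_i}.$$

*Case (E), necessity.* In an equilibrium, $E^ie^{-\gamma_iG_i}<\infty$, by comparison with the zero portfolio. Define

$$V_{i,t}=-\gamma_i^{-1}\log E^i_te^{-\gamma_i(G_i-X_{i,t})}.$$

Martingale representation gives (16) for some $w_i$. Put $z_i=w_i-\sigma'\pi_i$ and $\theta_i=\gamma_iw_i-b_i$. Let $dQ_i/dP_i$ be proportional to $e^{-\gamma_iG_i}$. Then $W+\int\theta_i\,dt$ is a $Q_i$-Brownian motion.

For $u$ as above, let $\tau$ be the first time, capped at $T$, at which

$$\Big|\int_0^\cdot u\cdot dS\Big|+\int_0^\cdot\big(|\mu|+|\sigma|^2+|\theta_i|^2\big)dt$$

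reaches a given level. Differentiating the criterion along $\pi_i+\varepsilon u1_{[0,\tau]}$ at $\varepsilon=0+$ gives

$$E^{Q_i}\int_0^\tau u\cdot(\mu-\sigma\theta_i)\,dt\le0.$$

First take $u_k=1_{\{\mu_k>\sigma_k\cdot\theta_i\}}$, and then take $u=-\pi_i$. Letting the level increase, we obtain (11). By Lemma A.3, the dynamics (12) hold.

It remains to check the bounds required of a solution. We have $V_{i,t}\ge-\|e_i\|_\infty$, since otherwise it would pay to stop trading at time $t$ on the exceptional event.

For an upper bound, let $\Lambda_i=\mathcal E(\int_tb_i\cdot dW)_T$. Hölder's inequality gives

$$e^{-\bar\gamma\sum_iV_{i,t}}\ge E_t\Big[e^{-\bar\gamma\sum_i(G_i-X_{i,t})}\prod_i\Lambda_i^{\bar\gamma/\gamma_i}\Big].$$

The sum $\sum_i(G_i-X_{i,t})=\sum_ie_i+\mathbf 1\cdot(D-S_t)$ is bounded, and so are the $b_i$. By Jensen's inequality, the right side is at least a positive constant. Thus all the $V_i$ are bounded. The estimates of Lemma 4.1, applied with localization, now give $\|Z\|_*<\infty$.

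*Case (MV).* For any price system and any portfolio $\pi_i$, define $w_i$ by $d(E_tG_i)=w_i\cdot dW$. Expanding the conditional variance gives

$$J_{i,t_j}(\pi_i^{(j)})-J_{i,t_j}(\pi_i)=E_{t_j}\int_{t_j}^{t_{j+1}}\Big(u\cdot(\mu-\gamma_i\sigma w_i)-\frac{\gamma_i}{2}|\sigma'u|^2\Big)dt+r_j. \tag{18}$$

To describe $r_j$, put $A_j=\int_{t_j}^{t_{j+1}}u\cdot\mu\,dt$. Then

$$r_j=-\gamma_i\operatorname{Cov}_{t_j}\Big(A_j,\int_{t_j}^{t_{j+1}}(w_i+\sigma'u)\cdot dW\Big)-\frac{\gamma_i}{2}\operatorname{Var}_{t_j}A_j.$$

By dominated convergence, $\sum_jEA_j^2\to0$ as the mesh tends to zero. Hence $\sum_jE|r_j|\to0$ by Cauchy–Schwarz.

For a solution of (12), equation (16) identifies this $w_i$ with the one in (10). Then (17) and (18) give (2).

Conversely, in an equilibrium, (2) and (18) give

$$E\int_0^T\Big(u\cdot(\mu-\gamma_i\sigma w_i)-\frac{\gamma_i}{2}|\sigma'u|^2\Big)dt\le0.$$

Replace $u$ by $\varepsilon u$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The same two choices of $u$ as before give (11). So $V_{i,t}=E_tG_i-X_{i,t}$ satisfies (12).

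Here $R_t=E_t(\mathbf 1\cdot D+\sum_ie_i)$, and $S$ is bounded. The proof of Lemma 4.1 therefore shows that $\|\sigma\|_*$ and $[\mu]$ are finite. Since $V_{i,t}=E_t(e_i+\int_t^T\pi_i\cdot\mu\,ds)$, Lemma A.2 bounds $V_i$ and $\|z_i\|_*$. ∎

### 4.2 Existence and Uniqueness

Lemma 4.1 allows us to apply Theorems 3.2 and 3.1 to (12). Proposition 4.1 then gives the two main results.

**Theorem 4.1** *Let Assumption 2.1 hold. In each of the cases (E) and (MV), and for all $N$, $m$, $d$, $T$ and $\gamma_i>0$, there is an equilibrium under the short-selling prohibition. Its price is a function of $(t,W_t)$ that is continuous for $t<T$.*

**Theorem 4.2** *Let Assumption 2.2 hold, and let $N$, $T$ and $\gamma_i>0$ be arbitrary. Suppose that either*

(a) *the economy is of type (E), $m=1$, and $d$ is arbitrary; or*

(b) *the economy is of type (E) or (MV), $d=1$, and $m$ is arbitrary.*

*Then an equilibrium exists. Any two equilibria in the sense of Definition 2.2 have the same price $S$ and the same exposures $\sigma'\pi_i$. Moreover, $S_t\in\mathcal U$ for every $t$.*

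**Remark 4.1** In case (a) one may add Brownian coordinates that enter neither the payoffs nor the beliefs. The original solution of (12) remains a solution. By uniqueness, such sunspots cannot affect the price.

### 4.3 Pricing Formulas

Take any equilibrium. By Proposition 4.1, $\|\theta_i\|_*<\infty$. For a process $\iota$ with values in $\{1,\dots,N\}$, define

$$dQ^\iota/dP=\mathcal E\Big(-\int\theta_\iota\cdot dW\Big)_T.$$

Under $Q^\iota$, the bounded process $S_k$ has drift $\mu_k-\sigma_k\cdot\theta_\iota\le0$. This drift vanishes when $\iota$ selects an investor who currently holds stock $k$.

In case (MV), $\rho$ is the volatility of $E_t(\mathbf 1\cdot D+\sum_ie_i)$ and is thus determined by the data. Define

$$dQ^0/dP=\mathcal E\Big(-\bar\gamma\int\rho\cdot dW\Big)_T,\qquad S^0_t=E^{Q^0}_tD.$$

If shorting were allowed, the first-order inequalities in (11) would be equalities, and so would (15). Hence $S^0$ is the only possible equilibrium price system without the prohibition.

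With the prohibition, the drift of $S$ under $Q^0$ is $-\sum_i(\bar\gamma/\gamma_i)(\sigma\theta_i-\mu)$. Taking conditional expectations proves the next result.

**Theorem 4.3** *In every equilibrium of type (E) or (MV),*

$$S_{k,t}=\operatorname*{ess\,sup}_{\iota}E_t^{Q^\iota}D_k,\qquad k=1,\dots,m, \tag{19}$$

*and the supremum is attained. In case (MV), moreover,*

$$S_t=S^0_t+E_t^{Q^0}\int_t^T\sum_i\frac{\bar\gamma}{\gamma_i}(\sigma\theta_i-\mu)\,ds\ \ge\ S^0_t. \tag{20}$$

**Remark 4.2** Formula (19) is the resale formula of Harrison and Kreps [11], with beliefs replaced by endogenous risk-adjusted measures. One sublinear functional prices all the stocks. So equal dividends have equal prices, and $D_3=D_1+D_2$ implies $S_3\le S_1+S_2$. Formula (20) is a dynamic, multi-asset form of the overpricing discussed in [22, 17]. The premium is the accumulated shadow price of the constraints.

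## 5 An Example

Take two exponential investors with $\gamma_i=1$, $e_i=0$ and constant beliefs $b_1=\beta$, $b_2=-\beta$, where $\beta\ne0$.

We first show how the prohibition restores continuity. Let $m=1$, $d\ge2$ and $z_1=z_2=0$. For $\sigma\ne0$, program (9) gives

$$\pi_1=\min\Big\{1,\Big(\frac12+\frac{\sigma\cdot\beta}{|\sigma|^2}\Big)^+\Big\}.$$

Without the constraint, the exposure would be $a_1=\sigma/2+(\sigma\cdot\beta)\sigma/|\sigma|^2$. The term $|a_1|^2$ in (13) would then have no limit as $\sigma\to0$. This is the discontinuity met in [8]. With the constraint, $|a_1|\le|\sigma|$.

Next let $d=1$ and $m=2$, with path-dependent dividends

$$D_1=\phi(A),\qquad D_2=1-\phi(A),\qquad A=\int_0^TW_t\,dt.$$

Here $\phi:\mathbb R\to[0,1]$ is continuously differentiable, its derivative lies in $(0,\ell]$, and $\beta>\ell T$. We claim that investor $i$ holds all of stock $i$ in equilibrium, and that

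$$S_{i,t}=\frac{E^i_t[D_ie^{-D_i}]}{E^i_t[e^{-D_i}]},\qquad i=1,2. \tag{21}$$

Under $P_i$, the conditional law of $A$ is Gaussian, and its mean has volatility $T-t$. The derivative of (21) with respect to this mean is a positive multiple of the covariance of $D_i$ and $A$ under the tilted law. Hence $\sigma_1>0>\sigma_2$ for $t<T$.

The volatility $w_i$ of $-\log E^i_te^{-D_i}$ satisfies $|w_i|\le\ell T$. Therefore

$$\theta_1=w_1-\beta<0<w_2+\beta=\theta_2.$$

Since $S_i$ is a martingale under the tilted measure, $\mu_i=\sigma_i\theta_i$. These signs verify (11), and $V_{i,t}=-\log E^i_te^{-D_i}-S_{i,t}$ completes a solution of (12). By Theorem 4.2(b), (21) is the only equilibrium price.

Both drifts are strictly negative, so

$$S_{1,t}+S_{2,t}>E_t(D_1+D_2)=1,\qquad t<T.$$

The two stocks together pay exactly one bond, yet they trade above it at every time before maturity.

## 6 Conclusion

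For the two classes of investors considered here, a short-selling prohibition guarantees an equilibrium in every bounded Markovian economy, whatever the rank of the volatility matrix. For uniformly continuous path-dependent data, the equilibrium exists and its price is unique in the two cases of Theorem 4.2. The continuation argument behind that result applies to any system satisfying (H1)–(H3).

Outside those two cases we have only established continuity of the generator. Uniqueness and path-dependent existence remain open there. We have also not treated unbounded data, mean-variance investors who disagree, or preferences with wealth effects, which include the precommitted criterion of [20].

## Appendix

### BMO estimates

The following facts are standard; see [19, Chapters 2 and 3].

**Lemma A.1** *Let $\|\ell\|_*\le M$ on $[t,t']$, and let $s\in[t,t']$.*

(i) *(Energy inequality.) $E_s\big(\int_s^{t'}|\ell|^2du\big)^p\le p!\,M^{2p}$ for every integer $p\ge1$.*

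(ii) *(Reverse Hölder inequality.) $\mathcal E(\int_t\ell\cdot dW)_{t'}$ is the density of a probability $Q$. There are $q\ge1$ and $C$, depending only on $M$, such that $E_s^QA\le C(E_sA^q)^{1/q}$ for every $A\ge0$.*

In particular, if $\|Z\|_*<\infty$, then $\int|Z|^2du$ has moments of all orders under $Q$.

**Lemma A.2** *Let $\zeta$ be bounded and $\mathcal F_{t'}$-measurable, and let $[f]<\infty$. Let $Y_s=E_s(\zeta+\int_s^{t'}f\,du)$ have martingale integrand $Z$. Then*

$$\|Y\|_\infty\le\|\zeta\|_\infty+[f],\qquad \|Z\|_*\le\sup_s\big\|E_s|\zeta-E_s\zeta|^2\big\|_\infty^{1/2}+\sqrt2\,[f].$$

*Proof.* The first bound is immediate. For the second, $E_s\int_s^{t'}|Z|^2du$ is the total conditional variance of $\zeta+\int_s^{t'}f\,du$. Also

$$E_s\Big(\int_s^{t'}|f|\,du\Big)^2=2E_s\int_s^{t'}|f_u|\,E_u\!\int_u^{t'}|f_r|\,dr\,du\le2[f]^2.\qquad∎$$

### Convex analysis

**Lemma A.3** *The quantities in (10) do not depend on the choice of minimizer in (9), and they are continuous in $(\sigma,z,b)$. A minimizer can be chosen as a Borel function. A feasible $\pi$ and a vector $\mu$ satisfy (11), with $\theta_i=\gamma_i(\sigma'\pi_i+z_i)-b_i$, if and only if $\pi$ solves (9) and $\mu$ is given by (10).*

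*Proof.* The feasible set is compact, convex and independent of the parameters. The objective is strictly convex in $(a_i)$, so the optimal $(a_i)$ is unique. Limits of minimizers are minimizers, which gives continuity.

Adding $\varepsilon|\pi|^2$ to the objective produces a unique minimizer that depends continuously on the parameters. As $\varepsilon\downarrow0$ it converges to the minimizer of least norm, which is therefore Borel.

The derivative of the objective in $\pi_{ik}$ is $\sigma_k\cdot\theta_i$. On a product of simplices, $\pi$ is optimal exactly when, for each $k$, it charges only those $i$ that minimize this derivative. Every stock has a holder, so this is equivalent to (11) with $\mu_k=\min_i\sigma_k\cdot\theta_i$. ∎

**Lemma A.4** *The generator of (12) satisfies (H3) in case (E) when $m=1$, and in both cases when $d=1$.*

*Proof.* First let $m=1$, and put $s=|\sigma|>0$. Set

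$$x_i=s\pi_i=|a_i|,\qquad c_i=s^{-1}\sigma\cdot(\gamma_iz_i-b_i).$$

Solving (11) with $\sum_ix_i=s$ gives

$$x_i=\frac{(\lambda-c_i)^+}{\gamma_i},\qquad \mu=s\lambda,\qquad \lambda=\min_{\emptyset\ne I\subset\{1,\dots,N\}}\frac{s+\sum_{i\in I}c_i/\gamma_i}{\sum_{i\in I}1/\gamma_i}.$$

Thus $\lambda$ and $x$ are Lipschitz functions of $(s,c)$.

Take two sets of arguments with $s\ge\tilde s>0$. Since $s\,|\sigma/s-\tilde\sigma/\tilde s|\le2|\sigma-\tilde\sigma|$, we have

$$s\big(|\lambda-\tilde\lambda|+|x-\tilde x|\big)\le C(1+|Z|+|\tilde Z|)\big(|Z-\tilde Z|+|b-\tilde b|\big).$$

Furthermore,

$$|\mu-\tilde\mu|\le s|\lambda-\tilde\lambda|+|\tilde\lambda|\,|s-\tilde s|,\qquad |x_i^2-\tilde x_i^2|\le2s|x_i-\tilde x_i|.$$

In case (E), $f_i$ depends on $a_i$ only through $x_i^2$. This proves (H3), the case $\tilde s=0$ following by continuity.

Now let $d=1$, and put $s^\pm=\sum_k\sigma_k^\pm$. The feasible exposure vectors are exactly

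$$a=p^+-p^-,\qquad p^\pm\in\mathbb R_+^N,\qquad \sum_ip_i^\pm=s^\pm.$$

For each choice of active constraints, the optimality conditions are linear equations and inequalities in $p^\pm$, the multipliers and the parameters $(s^+,s^-,z,b)$. So the graph of the optimal $a$ is a finite union of polyhedra. Since $a$ is single-valued and continuous on a convex domain, it is piecewise affine and hence Lipschitz. Formulas (10) and (13) now give (H3). ∎
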